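# The Limits of Value Reporting in Markets with Strategic Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

With interdependent values and multidimensional types, a deterministic mechanism that asks only for types can generically implement nothing but constant rules ex post. Asking also for realized values, as Mezzetti's two-stage mechanism and the generalized dynamic pivot mechanism do, makes the efficient policy implementable. We ask what else it makes implementable.

We first study dynamic markets in which a team is selected in each round and agents have unrestricted private tastes. Every truthful stationary policy that responds to these tastes maximizes discounted weighted welfare plus a bonus that no agent can alter without altering a teammate's value. With noiseless values the converse holds. If every member of a team of size $k$ has a signal of dimension at least $k$, the bonus is generically constant, and this threshold is sharp.

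We then show that interdependence causes rigidity even without rich tastes. With $n$ agents, bounded types of dimension at least $2n$, two allocations and generic values, every truthful two-stage rule is locally constant or locally an affine maximizer.

## 1 Introduction

Consider a firm that forms a team of task owners and resources every week. What a member gains depends on the private states of her teammates, and these states change over time. Nath, Zoeter, Narahari and Dance (2011) show that the firm can allocate efficiently. Their generalized dynamic pivot mechanism (GDPM) collects types before the work is done (Stage A) and realized values afterwards (Stage B), following Mezzetti (2004).

The firm may have other aims, such as giving priority to hard tasks or attaching extra weight to the harm one member does to another. Stage B looks well suited to such aims, because it lets the firm check each agent's claims against her teammates' experience. We determine how far this check goes.

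Without Stage B, the limits are known. For unrestricted private values, Roberts (1979) shows that only affine maximizers are truthful; see Carbajal et al. (2013) and Nath and Sen (2015) for other domains. For generic interdependent values with multidimensional signals, Jehiel et al. (2006) show that only constant rules are. In dynamic settings with private values, Cavallo (2008) and Yoon (2020) characterize the payments that support the efficient policy, and Curry et al. (2024) optimize over dynamic affine maximizers.

With Stage B, the literature has mainly constructed mechanisms. Mezzetti (2007) extracts surplus, Nath et al. (2015) make value reports strictly truthful, and He and Li (2016) balance the budget. Liu (2018) and Noda (2019) use correlation over time to check reports, and Noda gives a detectability test for a given rule. We know of no description of the whole class of rules that Stage B implements, even in a single round.

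We give three results.

- Theorem 1 describes this class for a dynamic team market, allowing payments to depend on the entire history.
- Theorem 2 finds the signal dimension at which the class collapses to weighted versions of GDPM. This is a converse to the theorem of Nath et al. (2011).
- Theorem 3 is a two-stage counterpart of the theorem of Jehiel et al. (2006). It holds on a bounded domain with two allocations, where Roberts' theorem fails for private values.

Sections 2 and 3 set up the model. Section 4 contains the results and proofs, Section 5 gives examples, and Section 6 lists what remains open.

## 2 Model and Background

There are agents $N=\{1,\dots,n\}$, a finite set $A$ of allocations, and a discount factor $\delta\in[0,1)$. Agent $i$ privately observes a type $\theta_i$ in a Borel subset of a Euclidean space. Types evolve independently, with kernel $F(\cdot|a,\theta)=\prod_iF_i(\cdot|a,\theta_i)$. We write $F_ag(\theta)=\int g\,dF(\cdot|a,\theta)$. All primitives and mechanisms are Borel measurable.

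In Stage A of a round, the agents report $\hat\theta$ and the planner deterministically chooses $a$. Agent $i$ then observes
$$V_i=v_i(a,\theta)+\omega_i^a.$$
The state of the world $\omega$ has mean zero and is drawn afresh in each round, independently of the types. Its coordinates may be correlated. Values are *noiseless* if $\omega=0$.

In Stage B the agents report $\hat V$. Agent $i$ receives $p_i(h,\hat\theta,\hat V)$, where $h$ is the history of earlier reports. Utilities are quasi-linear.

Let $U_i(h,\theta)$ be her expected discounted utility when the current profile is $\theta$ and everyone is truthful from now on. We consider mechanisms satisfying the growth condition
$$|U_i(h,\theta)|\le C\big(1+\max_{j,a}|v_j(a,\theta)|\big)\quad\text{for all }i,h,\theta. \tag{1}$$

**Definition 1** *(Within Period Ex-post Incentive Compatibility, EPIC) For all $i,h,\theta$, if the others are truthful, then no deviation by $i$ in the two stages of the current round, followed by truthful reports, gives her more than $U_i(h,\theta)$.*

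**Definition 2** *(Within Period Ex-post Individual Rationality, EPIR) $U_i(h,\theta)\ge0$ for all $i,h,\theta$.*

## 3 Two Markets with Interdependent Values

Stage B verifies types partially, in the spirit of Green and Laffont (1986). The lies it misses are the following.

**Definition 3** *(Hidden Move) Profiles $\theta,\hat\theta$ differ by a hidden move of $i$ at $a$ if $\theta_{-i}=\hat\theta_{-i}$ and $v_j(a,\theta)=v_j(a,\hat\theta)$ for all $j\ne i$.*

**Lemma 1** *Suppose an EPIC mechanism chooses $a$ at $(h,\hat\theta)$, and $\theta,\hat\theta$ differ by a hidden move of $i$ at $a$. Write $\Delta g=g(\theta)-g(\hat\theta)$ and $h'=(h,\hat\theta,v(a,\hat\theta)+\omega^a)$. Then*
$$\Delta U_i(h,\cdot)\ \ge\ \Delta v_i(a,\cdot)+\delta\,\mathbb E_\omega\,\Delta F_aU_i(h',\cdot). \tag{2}$$

**Proof:** At $\theta$, let $i$ report $\hat\theta_i$ and then $V_i-\Delta v_i(a,\cdot)$. For every $\omega$, all reports and payments equal those of truthful play at $\hat\theta$. Only her own value and the law of her next type differ. Her utility is therefore $U_i(h,\hat\theta)$ plus the right side of (2). ∎

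**Assumptions (team market):** This is the subset allocation model of Nath et al. (2011), with transient taste shocks of the kind used by Rust (1987).

- There are $n\ge3$ agents and $A=2^N$. Let $A_i=\{a:i\in a\}$.
- A type is $\theta_i=(x_i,\xi_i)$. The *tastes* $x_i$ range over $\mathbb R^{A_i}$, and the *signal* $\xi_i$ ranges over a set $\Xi_i$. Put $x_i^a=0$ for $i\notin a$.
- A member $i\in a$ has value $v_i(a,\theta)=x_i^a+m_i^a(\xi_a)$, where $m_i^a$ is a bounded function of the members' signals. Other agents have value zero.
- The kernel $F_i(\cdot|a,\theta_i)$ depends on $\theta_i$ only through $\xi_i$. The expected sup norm $\|x\|$ of next round's tastes is uniformly bounded.

**Definition 4** *(Responsiveness) A stationary policy $f:\Theta\to A$ is responsive if, for some $L>0$,*

*(R1) $x_i^b-x_i^{f(\theta)}\le L(1+\|x_{-i}\|)$ for all $i,b,\theta$;*

*(R2) $f(\theta)=\emptyset$ whenever $x_i^a\le-L$ for all $i$ and all $a\in A_i$.*

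Condition (R1) is a uniform version of player decisiveness (Lavi et al., 2009). Any policy that maximizes a positively weighted sum of tastes up to a bounded error is responsive. This includes the efficient and the myopic policy.

**Assumptions (two-project market):**

- There are $n\ge2$ agents and $A=\{a,b\}$. All agents take part in both allocations.
- Types lie in $(0,1)^{d_i}$, and $v=(v_i(c,\cdot))_{i,c}$ is bounded and smooth.
- Types are drawn afresh in each round from a fixed distribution. The static model is the case $\delta=0$.

**Genericity:** A property holds for a *generic* map into $\mathbb R^K$ if, for every bounded smooth $m^0$, it holds for $m^0+q$ for Lebesgue almost every polynomial map $q$ of degree at most $K+2$.

## 4 What the Value Reporting Stage Can Implement

A first attempt at implementing an arbitrary policy is to fine an agent whenever her teammates' values contradict her report. This deters every lie except the hidden moves. Each agent's hidden moves may form only a curve in her signal space, so one might expect much freedom to remain. We will see that the moves of different agents can combine to remove it.

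### 4.1 The Allocation and Payment Rule

**Definition 5** *(Certifiable Bonus) In a team market, a family of bounded Borel functions $B_a(\xi)$ with $B_\emptyset=0$ is certifiable if each $B_a$ is unchanged by every hidden move at $a$.*

Every move of a non-member is hidden, so a certifiable $B_a$ depends only on $\xi_a$. Given weights $\lambda_j>0$, define
$$r(a,\theta)=\sum_j\lambda_jv_j(a,\theta)+B_a(\xi),\qquad W=\max_a\,[\,r(a,\cdot)+\delta F_aW\,]. \tag{3}$$
By contraction, (3) has a unique solution of linear growth in $x$. For each $\xi$, the maximizer is unique outside finitely many hyperplanes in $x$. Let $W_{-i}$ solve (3) with the maximum restricted to teams omitting $i$. It depends only on $\theta_{-i}$.

Certifiability means that for each $i$ we can write
$$B_a(\xi)=\beta_{i,a}\big(\xi_{-i},(m_j^a(\xi_a))_{j\in a\setminus i}\big).$$
We may take $\beta_{i,a}$ to be Borel, by Lusin's separation theorem, and constant if $B_a$ is constant.

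**Mechanism 1 (Weighted GDPM)** *Choose a maximizer $a$ of (3) at $\hat\theta$. Pay agent $i$*
$$\frac1{\lambda_i}\Big[\sum_{j\in a\setminus i}\lambda_j\hat V_j+\beta_{i,a}\big(\hat\xi_{-i},(\hat V_j-\hat x_j^a)_{j\in a\setminus i}\big)+\delta F_aW_{-i}(\hat\theta)-W_{-i}(\hat\theta)\Big].$$

GDPM is the case of unit weights and zero bonus. The last two terms come from Bergemann and Välimäki (2010).

**Theorem 1** *Consider a team market.*

*(i) Suppose some payment rule makes a responsive policy $f$ EPIC. Then there are positive weights $\lambda$ and a certifiable bonus $B$ such that $f(\theta)$ is the maximizer in (3) whenever that maximizer is unique. Moreover, $\lambda_iU_i(h,\theta)-W(\theta)$ does not depend on $\theta_i$.*

*(ii) Conversely, for any such $\lambda$ and $B$, Mechanism 1 is responsive. It is EPIC and EPIR if values are noiseless or if every $B_a$ is constant.*

Roberts' theorem cannot be applied to the tastes, because an agent is indifferent among all teams that omit her. We first prove a substitute. Its first step follows the price-difference method of Dobzinski and Nisan (2009).

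**Lemma 2** *Let $g$ map taste profiles to teams and satisfy (R1) and (R2). Suppose real functions $u_i$ satisfy*
$$u_i(x)\ge u_i(x')+x_i^{g(x')}-x_i'^{\,g(x')}\quad\text{whenever }x_{-i}=x'_{-i}. \tag{4}$$
*Then there are scores $\Psi_a(x)=\sum_j\lambda_jx_j^a+\phi_a$, with $\lambda_j>0$, $\sum_j\lambda_j=1$, $\phi_\emptyset=0$ and $|\phi_a|\le L$, such that $g$ picks the team of highest score whenever it is unique. Moreover, $\lambda_iu_i-\max_a\Psi_a$ does not depend on $x_i$.*

**Proof:** By (R1), agent $i$ can obtain any team in $A_i$ and can also be omitted. By (4), she faces finite prices $P_i^a(x_{-i})$ for $a\in A_i$ and one finite price for being omitted. The rule $g$ gives her a best option, whose utility is $u_i$.

*Step 1: price differences are affine.* Fix $j\ne i$ and the tastes of all other agents. For $a,b\in A_i$, let $D^{ab}=P_i^b-P_i^a$. We claim that
$$x_j^a-x_j^b<x_j'^a-x_j'^b\ \Longrightarrow\ D^{ab}(x_j)\le D^{ab}(x_j'). \tag{5}$$
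Otherwise, take $x_i^a,x_i^b$ very large, with $x_i^b-x_i^a$ strictly between the two price differences. Then $g$ picks $a$ at $x_j$ and $b$ at $x_j'$. This contradicts the sum of $j$'s two inequalities (4).

Let $\Phi^{ab}(s)=\inf\{D^{ab}(x_j):x_j^a-x_j^b>s\}$. By (5), this function is finite and nondecreasing. It is the limit of $D^{ab}$ along any sequence whose taste differences decrease strictly to $s$.

Take $b=\{i,j\}$ and $a\in A_i\setminus\{b,N\}$. Since $x_j^b$ and $x_j^N$ vary freely,
$$\Phi^{ab}(s)+\Phi^{bN}(t)=\Phi^{aN}(s+t)\quad\text{for all }s,t.$$
Monotone solutions of this Pexider equation are affine with a common slope. By (5) and continuity, each of these $D$'s equals the corresponding $\Phi$ evaluated at the taste difference. Hence, for all $a\in A_i$, $D^{aN}$ is $\alpha_{ij}(x_j^a-x_j^N)$ plus a term free of $x_j$, where $\alpha_{ij}$ is the slope of $\Phi^{bN}$.

This slope does not depend on the tastes of a third agent $l$. Indeed, take the mixed difference of $D^{aN}$ under a unit increase of $x_j^{\{i,j\}}$ and any change of $x_l$. Differencing first in $x_l$ shows that it is the same for $a=\{i\}$ and $a=\{i,j\}$. Differencing first in $x_j$ gives zero for the former team and the change in $\alpha_{ij}$ for the latter.

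Thus, with $\alpha_{ii}=1$, agent $i$'s utility from $a$ exceeds her utility from $N$ by
$$\ell_i^a=\sum_j\alpha_{ij}(x_j^a-x_j^N)+c_i^a,$$
where all coefficients are constants.

*Step 2: the agents use the same scores.* Let $i,j\in a\ne N$. Adding a large number to both $x_i^a$ and $x_i^N$ forces $g\in\{a,N\}$ and changes neither $\ell_i^a$ nor $\ell_j^a$. So $\ell_i^a>0$ implies $\ell_j^a\ge0$, and $\ell_i^a<0$ implies $\ell_j^a\le0$. These nonconstant affine functions are therefore positive multiples of each other.

It follows that $\alpha_{ij}=\lambda_j/\lambda_i$ for positive weights summing to one, and that $\phi_a=\lambda_ic_i^a$ is the same for all $i\in a$. This defines $\Psi_a$ for $a\ne\emptyset$, with $\phi_N=0$ for now. Put $I_i=\max_{a\in A_i}\Psi_a$. For some finite $T_i(x_{-i})$, the function $\lambda_iu_i-\max(I_i,T_i)$ is free of $x_i$, and
$$I_i>T_i\ \Longrightarrow\ i\in g(x)\ \Longrightarrow\ \Psi_{g(x)}=I_i\ge T_i. \tag{6}$$

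*Step 3: the threshold $T_i$.* Let $O_i(x_{-i})$ be the highest score of a nonempty team omitting $i$. Then $T_i\ge O_i$. Otherwise $i$ could make $N$ her unique best team with $T_i<\Psi_N<O_i$, and (6) would fail for a member of the team attaining $O_i$.

Next let $x,x'$ differ only in the tastes of some $j\ne i$. Suppose $a\ni i,j$ and $\eta=\lambda_j(x_j^a-x_j'^a)>0$. We claim that
$$T_i(x)\le\max\{O_i(x),\,T_i(x')+\eta\}. \tag{7}$$
If not, choose $x_i$ so that $a$ is the unique best team in $A_i$ at both profiles and $\Psi_a(x)$ lies strictly between the two sides. Then $g(x')=a$, so $T_j\le\Psi_a(x')<\Psi_a(x)$. By (6), $g(x)$ contains $j$ and has score at least $\Psi_a(x)>O_i(x)$. It therefore contains $i$, although $I_i(x)<T_i(x)$. This contradiction proves (7).

For arbitrary $x_j,x_j'$, let $x_j''$ equal $x_j$, except that
$$x_j''^{N}=x_j'^{N}+\varepsilon,\qquad x_j''^{\{i,j\}}=x_j^{\{i,j\}}-\varepsilon.$$
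Then $O_i(x'')=O_i(x)$. Applying (7) twice and letting $\varepsilon\downarrow0$ gives
$$T_i(x)\le\max\{O_i(x),T_i(x')\}.$$
This inequality extends to any two profiles. Move from $x'$ down to their coordinatewise minimum and then up to $x$, one agent at a time. Along the way $O_i$ is at most $\max\{O_i(x),O_i(x')\}$, and $O_i(x')\le T_i(x')$. Hence $T_i=\max(O_i,\tau_i)$, where $\tau_i=\inf T_i$.

If $\tau_i<\tau_j$, a profile at which $N$ is the unique best nonempty team, with score between them, contradicts (6). So all $\tau_i$ equal some $\tau$. It is finite by (R2), since $N$ can be the unique best nonempty team while all tastes are below $-L$.

Subtract $\tau$ from all scores and thresholds, and set $\Psi_\emptyset=0$. Now $T_i=\max_{b\not\ni i}\Psi_b$, and the claims about $g$ and $u_i$ follow from Step 2. Finally, (R2) gives $\phi_a\le L$. Applying (R1) where $x_i^a$ slightly exceeds $L$ and all other tastes vanish gives $\phi_a\ge-L$. ∎

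**Proof of Theorem 1:** (i) A change of $x_i$ alone is a hidden move and does not affect transitions. So Lemma 2 applies for each $h$ and $\xi$, giving $\lambda(\xi)$ and $\phi(\xi)$. These can be read from the boundaries between $\emptyset$ and the other teams, using the values of $f$ at rational tastes. They are therefore independent of $h$ and Borel in $\xi$.

*The weights are constant.* Let $\xi,\hat\xi$ differ only in $\xi_i$, and fix $j\ne i$. Let $x(s,t)$ have $x_i^{\{i\}}=s$, $x_j^{\{j\}}=t$ and all other tastes zero. For large $t$, the policy picks $\{j\}$ at $x(0,t)$ under both signal profiles. For $s$ large given $t$, it picks $\{i\}$ at $x(s,t)$ under both.

Every move of $i$ is hidden at these two teams. By (1) and (2), used in both directions, $|U_i(h,x,\xi)-U_i(h,x,\hat\xi)|$ is bounded at these tastes, uniformly in $s,t$. On the other hand, Lemma 2 gives
$$U_i(h,x(s,t),\xi)-U_i(h,x(0,t),\xi)=s+\frac{\phi_{\{i\}}(\xi)-\phi_{\{j\}}(\xi)-\lambda_j(\xi)t}{\lambda_i(\xi)},$$
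and likewise at $\hat\xi$. Letting $t\to\infty$ shows that $\lambda_j/\lambda_i$ is the same at $\xi$ and $\hat\xi$, for every $j$. Hence $\lambda(\xi)=\lambda(\hat\xi)$, and $\lambda$ is constant.

*The policy solves an MDP.* We recover a reward from the choices, as in the identification of dynamic discrete choice models (Magnac and Thesmar, 2002). Put $M=\max_a\Psi_a$, and let $w(\xi)$ be the bounded solution of $w=\delta F_\emptyset(M+w)$. Define
$$W=M+w,\qquad B_a=\phi_a+w-\sum_{j\in a}\lambda_jm_j^a-\delta F_aW.$$
Then $B$ is bounded, $B_\emptyset=0$, and $r(a,\cdot)+\delta F_aW=\Psi_a+w$. So (3) holds, and $f$ picks its maximizer whenever that is unique.

*The bonus is certifiable.* Fix $i$. Let $e(\xi)$ be the bounded solution of $e=B_{\{i\}}+\delta F_{\{i\}}e$, and put
$$\tilde B_a=B_a-e+\delta F_ae,\qquad R(h,\cdot)=\lambda_iU_i(h,\cdot)-W+e.$$
Then $\tilde B_{\{i\}}=0$, and $R$ does not depend on $x_i$.

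Consider a hidden move of $\xi_i$ at $a$, with tastes that make $a$ the unique maximizer at both profiles. There,
$$\Delta W=\lambda_i\Delta v_i(a,\cdot)+\Delta B_a+\delta\Delta F_aW.$$
Subtracting this from $\lambda_i$ times (2) yields
$$\Delta R(h,\cdot)+\Delta\tilde B_a\ \ge\ \delta\,\mathbb E_\omega\,\Delta F_aR(h',\cdot). \tag{8}$$

Let $\rho\ge0$ be the supremum of $-\Delta R(h,\cdot)$ over all histories and all pairs of profiles differing only in $i$'s type. Whatever $\theta_{-i}$ is, some $x_i$ makes $\{i\}$ the unique maximizer under both signals, and every move is hidden at $\{i\}$. Thus (8) with $a=\{i\}$ covers every such pair.

Its right side is uniformly bounded by (1), so $\rho<\infty$. The others' next types have the same law at both profiles and are independent of $i$'s next type. The right side is therefore at least $-\delta\rho$. Hence $\rho\le\delta\rho$, and $R$ does not depend on $\theta_i$.

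Now (8), used in both directions, shows that every $\tilde B_a$ is unchanged by $i$'s hidden moves at $a$. In particular, $\tilde B_\emptyset$ is free of $\xi_i$. Each $F_a$ preserves this property, so
$$e=-\sum_{t\ge0}(\delta F_\emptyset)^t\tilde B_\emptyset$$
and all $F_ae$ are free of $\xi_i$. Therefore $B_a$ is unchanged by $i$'s hidden moves at $a$, and $\lambda_iU_i-W$ is free of $\theta_i$.

(ii) The mechanism maximizes $\sum_j\lambda_jx_j^a$ plus a bounded term, so it is responsive. Suppose the others are truthful and $i$'s report leads to $a$. Under either hypothesis, the term $\beta_{i,a}$ equals $B_a$ at the true signals. Her expected utility in the round, multiplied by $\lambda_i$, is then
$$r(a,\theta)+\delta F_aW_{-i}(\theta)-W_{-i}(\theta).$$
Summing over truthful play gives $\lambda_iU_i=W-W_{-i}\ge0$, which also verifies (1). On the same scale, a deviation yields $r(a,\cdot)+\delta F_aW-W_{-i}\le W-W_{-i}$. ∎

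### 4.2 The Dimension Threshold

Now let $\Xi_i=(0,1)^{d_i}$, and let $m^a=(m_j^a)_{j\in a}$ be smooth.

**Theorem 2** *Let $a$ be a team of size $k\ge2$.*

*(i) Suppose $d_i\ge k$ for every member. For generic $m^a$, every certifiable $B_a$ is constant on an open set of full measure that depends only on $m^a$.*

*(ii) Suppose $S=\{i\in a:d_i<k\}$ is nonempty. For a nonempty $C^1$-open set of maps $m^a$, every bounded Borel function of $\xi_S$ is a certifiable $B_a$.*

The proof treats hidden moves as a control system. Generic vector fields are known to be bracket generating (Lobry, 1972). Our fields are all derived from one value map, so they need a separate argument.

Let $2\le k\le K$, let $\Xi=\prod_{i=1}^k(0,1)^{d_i}$, and let $m:\Xi\to\mathbb R^K$ be smooth. A *free field* of agent $i$ is a smooth vector field that moves only $\xi_i$ and annihilates $m_j$ for all $j\ne i$. Let $\mathfrak g$ be the Lie algebra generated by the free fields of all agents, and put $\mu=(m_{k+1},\dots,m_K)$.

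**Lemma 3** *Suppose all $d_i\ge K$ and $m$ is generic.*

*(a) If $K=k$, then $\mathfrak g$ spans the tangent space on a connected open set of full measure.*

*(b) If $K>k$, then on an open set of full measure, each map $\xi_i\mapsto m(\xi)$ is a submersion and $\mathfrak g$ spans $\ker d\mu$.*

**Proof:** Select $K$ coordinates of each $\xi_i$, and let $J_i$ be the Jacobian of $m$ in those coordinates. The cofactors of row $i$ of $J_i$ form a free field $X_i$, with $X_im_i=\det J_i$. Put $Z_i=(X_i,\det J_i)\in\mathbb R^{K+1}$.

Call a point *good* if, for every selection, all $X_i$ are nonzero there and the matrices
$$\big[\,Z_i,\ X_1Z_i,\ \dots,\ X_1^{K+1}Z_i\,\big],\qquad i=2,\dots,k, \tag{9}$$
have rank $K+1$. Good points form an open set.

*Brackets at a good point.* Fix a selection. Let $\mathcal E$ be the part of $\ker d\mu$ tangent to the selected coordinates. Since $X_1\ne0$, rows $2,\dots,K$ of $J_1$ are independent. Hence
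$$\dim\mathcal E=kK-(K-k)=(k-1)(K+1)+1.$$

Let $\pi$ be the map with one block for each $i\ge2$, consisting of the selected coordinates of $\xi_i$ and the value $m_i$. Then $X_1\pi=0$, so $[X_1,Y]\pi=X_1(Y\pi)$ for every field $Y$. Also, $X_i\pi$ equals $Z_i$ in block $i$ and zero elsewhere. Therefore $(\mathrm{ad}_{X_1}^sX_i)\pi$ equals $X_1^sZ_i$ in block $i$ and zero elsewhere.

By (9), these images span $\mathbb R^{(k-1)(K+1)}$. The brackets lie in $\mathcal E$, as does the nonzero vector $X_1\in\ker d\pi$. Together they span $\mathcal E$.

*Bad points have codimension two.* Write $m=m^0+q$ and work in the space of pairs $(\xi,q)$. For fixed $\xi$, the map $q\mapsto J_i$ is affine and onto. The condition $X_i=0$ says that a $(K-1)\times K$ matrix loses rank. It thus defines a finite union of submanifolds of codimension at least two.

Now suppose $X_1,X_i\ne0$ at $(\xi^0,q)$. We show that the map to the matrix (9) is a submersion there. This matrix is the $(K+1)$-jet of $Z_i$ along the flow line $\gamma$ of $X_1$ through $\xi^0$. Choose an affine function $\sigma(\xi_1)$ with $X_1\sigma(\xi^0)\ne0$, and add to $q$ the polynomial
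$$\sum_l(\xi_{il}-\xi_{il}^0)\,c_l(\sigma(\xi_1)).$$
Here $l$ runs over $i$'s selected coordinates, and each $c_l$ is an $\mathbb R^K$-valued polynomial of degree at most $K+1$.

The addition vanishes on $\{\xi_i=\xi_i^0\}$, so $\gamma$ is unchanged. Column $l$ of $J_i$ along $\gamma$ gains $c_l(\sigma)$. The $(K+1)$-jet of $J_i$ along $\gamma$ can therefore be varied arbitrarily.

The map $J_i\mapsto Z_i$ is a submersion where $X_i\ne0$. Indeed, right multiplication by $Q\in SL_K$ sends $X_i$ to $Q^{-1}X_i$, and changing row $i$ varies the determinant while fixing $X_i$. A submersion is locally a projection, so it induces a submersion on jets of curves. This proves the claim.

Rank-deficient $(K+1)\times(K+2)$ matrices form finitely many submanifolds of codimension at least two. The bad pairs $(\xi,q)$ therefore do too. Apply Sard's theorem to the projection of each submanifold onto $q$. For almost every $q$, the bad points in $\Xi$ form a closed finite union of submanifolds of codimension at least two. Such a set is null and does not disconnect $\Xi$.

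If $K=k$, the spaces $\mathcal E$ over all selections span the tangent space, proving (a).

For (b), also remove the points where some $J_i$ is singular, or where the Jacobian of $\mu$ in the first $K-k$ coordinates of $\xi_1$ is singular. For fixed $\xi$, these determinants are nonzero polynomials in $q$. By Fubini, the removed closed set is null for almost every $q$. At the remaining points, $\ker d\mu$ is spanned by vectors involving those $K-k$ coordinates and one other. Each such vector lies in some $\mathcal E$. ∎

**Proof of Theorem 2:** (i) The Chow–Rashevskii theorem (Chow, 1939) concerns smooth fields on a connected manifold whose Lie algebra spans every tangent space. It states that any two points are joined by finitely many flow segments of these fields. Apply it to the set in Lemma 3(a). Each segment is a hidden move, so $B_a$ is constant on that set.

(ii) For $i\in S$, let $E_i$ embed $\mathbb R^{d_i}$ isometrically into the $k-1$ coordinates other than $i$. Take $m^a=\sum_{i\in S}E_i\xi_i$ plus any smooth map with Lipschitz constant below one. Then $\xi_i\mapsto(m_j^a)_{j\ne i}$ is injective for each $i\in S$. No hidden move changes $\xi_S$. ∎

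**Corollary 1** *In a team market, suppose all $d_i\ge n$, the maps $m^a$ are generic, and next round's signals always have a density. Then every responsive policy that can be made EPIC agrees almost everywhere with an optimal policy for the reward $\sum_j\lambda_jv_j(a,\theta)+\kappa_a$, for some positive weights $\lambda$ and constants $\kappa_a$. Every such optimal policy can be made EPIC and EPIR.*

**Proof:** Bonuses of singleton teams are constant, since every move is hidden there. By Theorem 2, all other bonuses are constant outside a null set of signals. Transitions enter that set with probability zero. Replacing $B$ by these constants therefore leaves every $F_aW$ unchanged. Now apply Theorem 1. ∎

**Discussion:** Suppose payments ignore Stage B. Then (2) holds for every move of $i$, and the derivation of (8) shows that $B_a+\sum_{j\in a\setminus i}\lambda_jm_j^a$ is free of $\xi_i$. For $a=\{i,j\}$, this makes $\lambda_im_i^a-\lambda_jm_j^a$ additively separable in $\xi_i$ and $\xi_j$, which fails generically. So, under Corollary 1, no responsive policy is implementable without Stage B. With it, exactly the weighted versions of GDPM are, up to null sets.

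### 4.3 Bounded Types and Two Allocations

So far, linearity came from the unrestricted tastes. With private values and two allocations, every rule that is monotone in the value differences is truthful. We show that generic interdependence restores linearity. In the two-project market, let $\mu_i=v_i(a,\cdot)-v_i(b,\cdot)$.

**Theorem 3** *Suppose all $d_i\ge2n$ and $v$ is generic. There is an open set $G$ of full measure with the following property. For every EPIC mechanism, every history and every $\theta^0\in G$, the allocation rule agrees almost everywhere near $\theta^0$ with a constant rule or with a rule of the form*
$$\text{choose }a\iff\sum_i\lambda_i\mu_i(\theta)+\kappa>0,\qquad\text{all }\lambda_i>0. \tag{10}$$

The allocation may depend on the history, and no continuity is assumed. Conversely, (10) is implemented by the payments $(\sum_{j\ne i}\lambda_j\hat V_j+\kappa\mathbf 1_{a\text{ chosen}})/\lambda_i$.

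**Proof:** Take $G$ from Lemma 3(b), with $k=n$, $K=2n$ and $m=(v(b,\cdot),\mu)$. Fix $h$, and let $\chi$ be the indicator that $a$ is chosen.

*The rule depends only on $\mu$.* Fix $i$ and $\theta_{-i}$. Whenever allocation $c$ is chosen at $\theta$, put
$$\gamma_c(v_{-i}(c,\theta))=U_i(h,\theta)-v_i(c,\theta).$$
Put $\gamma_c=-\infty$ at all other arguments. The last term of (2) vanishes in this market. Hence $\gamma_c$ is well defined, and the chosen allocation maximizes $v_i(c,\theta)+\gamma_c(v_{-i}(c,\theta))$. The sets $\{\gamma_c>t\}$ are analytic, so $\gamma_c$ is Lebesgue measurable.

Write $z=\mu_{-i}$ and $y=v_{-i}(b,\theta)$. On $G$, the functions $(\mu_i,z,y)$ are part of a local coordinate system for $\theta_i$. Given $(z,y)$, at most one value of $\mu_i$ produces a tie. Thus, for almost every $\theta_i$ with $\theta\in G$,
$$\chi=1\iff\mu_i>H(z,y):=\gamma_b(y)-\gamma_a(z+y). \tag{11}$$

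Every free field $X$ of $i$ preserves $(\mu_i,z,y)$. So $X\chi=0$ as a distribution in $\theta_i$ and, after integrating over $\theta_{-i}$, as a distribution on $G$. Fields that annihilate a distribution are closed under brackets and under multiplication by smooth functions. By Lemma 3(b), every field tangent to $\ker d\mu$ annihilates $\chi$. Hence $\chi=g(\mu)$ almost everywhere near $\theta^0$, for some measurable $g$.

*The boundary is a hyperplane.* For each $i$, choose $\theta_{-i}$ close to $\theta^0_{-i}$ so that $\chi=g(\mu)$ for almost every nearby $\theta_i$. By the submersion property, (11) holds with $g(\mu)$ in place of $\chi$ for almost every $(\mu,y)$ in a box $Q\times Y_i$. We take $Q=\prod_j(\alpha_j,\beta_j)$ to contain $\mu(\theta^0)$, to be the same for all $i$, and to be much smaller than every $Y_i$.

For almost every $z$, the function $g(\cdot,z)$ thus has a threshold $\tau(z)\in[\alpha_i,\beta_i]$. This threshold equals $H(z,y)$, truncated to that interval, for almost every $y$. If $\tau$ is almost everywhere an endpoint for every $i$, then $g$ depends on no coordinate and is constant.

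Otherwise, for some $i$, there is a set $E$ of positive measure such that for $z\in E$,
$$\gamma_b(y)-\gamma_a(z+y)=\tau(z)\quad\text{for almost every }y\in Y_i.$$
For $u\in E-E$, it follows that $\gamma_b(y+u)-\gamma_b(y)$ is almost everywhere a constant $c(u)$. By Steinhaus' theorem, $E-E$ contains a neighborhood of zero. Near zero, $c$ is additive. It is continuous at zero because translation is continuous in measure. So $c$ is linear.

Thus $\gamma_b-c$ is almost everywhere constant on $Y_i$, and so is $\gamma_a-c$ on $z_0+Y_i$ for a fixed $z_0\in E$. Every $z+Y_i$ overlaps $z_0+Y_i$. For a constant $\kappa$, we therefore have $H(z,y)=-c(z)-\kappa$ on a set of $y$ of positive measure. Hence $g$ is almost everywhere the indicator of $\mu_i+c(\mu_{-i})+\kappa>0$, and it is nonconstant on $Q$.

*The weights are positive.* By (11), $g$ is nondecreasing in every coordinate, so all weights are nonnegative. Suppose $\lambda_j=0$, and use (11) for agent $j$. For any small $u$ with $\lambda_{-j}\cdot u>0$, there is a nonempty open set of $z$ such that $a$ is chosen at $z$ and $b$ at $z-u$, whatever $\mu_j$ is. For almost every such $z$ and almost every $y$,
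$$\gamma_b(y+u)-\gamma_b(y)=H(z-u,y+u)-H(z,y)\ge\beta_j-\alpha_j.$$
Here $\gamma_b$ is finite almost everywhere, because $b$ is chosen on part of $Q$ for almost every $y$. Letting $u\to0$ contradicts the continuity of translation in measure. ∎

## 5 Examples

**One owner and two resources:** Add tastes to the market simulated by Nath et al. (2011). The owner's value rises strictly with each hired resource's efficiency, and the difficulty of her task affects nobody else. In a team containing the owner, no change in a hired resource's efficiency is hidden, while every change in difficulty is. The certifiable bonuses of such a team are exactly the functions of the hired resources' efficiencies. With noiseless values, the planner can therefore reward efficiency in any way. She cannot attach a bonus to hard tasks.

**An arbitrarily small interaction:** Consider a pair with signals $\xi_1=(s,t)$ and $\xi_2=(u,w)$, and
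$$m_1=w+\varepsilon s^2u,\qquad m_2=t-\varepsilon su.$$
For $\varepsilon=0$, each agent's second coordinate is the benefit she gives her partner. Every bounded Borel function of $(t,w)$ is certifiable.

For $\varepsilon\ne0$, the fields $X_1=\partial_s+\varepsilon u\,\partial_t$ and $X_2=\partial_u-\varepsilon s^2\partial_w$ are free, and
$$[X_1,X_2]=-\varepsilon\,\partial_t-2\varepsilon s\,\partial_w,\qquad[X_1,[X_1,X_2]]=-2\varepsilon\,\partial_w.$$
These four fields span $\mathbb R^4$ everywhere, so only constant bonuses remain.

| Reports | Signals and values | Responsive EPIC policies |
|---|---|---|
| Stage A only | generic | none |
| Stages A and B | all $d_i\ge n$, generic | weighted welfare plus constants |
| Stages A and B, noiseless | some $d_i<n$, an open set of markets | an infinite-dimensional family |

Table 1: Summary for team markets. The second row assumes the densities of Corollary 1.

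## 6 Conclusions and Future Work

We asked what a planner gains, beyond efficiency, by collecting realized values.

- In team markets with noiseless values, she can implement weighted welfare plus any certifiable bonus. No other responsive stationary policy is implementable, however long the memory of the payments.
- Nonconstant bonuses generically disappear once each member's signal has as many dimensions as the team has members. They can survive robustly below that threshold.
- Generic interdependence forces locally affine rules even with bounded types and two allocations.

We do not know whether the dimension $2n$ in Theorem 3 is the least possible, or when its local conclusion becomes global. Under noise, Theorem 1 shows that certifiability is necessary, but we have proved sufficiency only for constant bonuses. Randomized allocations are not covered.
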